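\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asup}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Price of Removing Random Constraints\\ from the Constrained Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Lasso problem with $m$ observations, $n$ variables and $s$ equality constraints, the method of Deng and So solves Newton systems of order $m+s$, whatever the value of $n$. This suggests trading constraints for variables. We determine the cost of this trade when $s$ is fixed, the constraints are homogeneous, their columns are i.i.d.\ and spherically symmetric, and the design has a null space property (a Gaussian design with $m\ge C_s\log n$ suffices). With probability tending to one as $n\to\infty$, the smallest constrained Lasso with $t<s$ constraints that has the same optimal value for every response has exactly
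\[
\binom{n-t}{s-t+1}+t
\]
variables. The leading term is stable under a small relative error in the optimal values, and for bounded columns the admissible error does not depend on $n$. Both lower bounds are proved for arbitrary linear descriptions of the dual feasible set with $t$ auxiliary variables.
\end{abstract}

\section{Introduction}
Prior knowledge about regression coefficients often takes the form of linear equations. Adding them to the Lasso gives the problem
\begin{equation}\label{P}
V(b)=\min_x\Big\{\tfrac12\|Ax-b\|^2+\lambda\|x\|_1:\ Bx=d\Big\},
\end{equation}
where $A\in\R^{m\times n}$, $B\in\R^{s\times n}$ and $\lambda>0$. Deng and So \cite{DS} solve (\ref{P}) by a semismooth Newton augmented Lagrangian method. Variables are cheap for this method, because only the active columns enter its Newton systems. Constraints are more troublesome. They enlarge these systems and can make the generalized Hessian singular, which is why the superlinear convergence theorem for the inner solver assumes constraint nondegeneracy.

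One example shows that a constraint can be exchanged for variables. The Lasso with the sum-to-zero constraint $e^Tx=0$ is equivalent to an ordinary Lasso on the $\binom n2$ differences of columns \cite{BT}.

A second example is the generalized Lasso, whose penalty is $\lambda\|Dx\|_1$. When $D\in\R^{p\times n}$ has rank $n$, it is solved in \cite{DS} by conversion to (\ref{P}) with $p-n$ constraints. We ask how far this number, or the number $s$ in (\ref{P}), can be lowered by a better reformulation. The reformulation may depend on $A$ and $B$ in any way.

\subparagraph{Our contributions}
We answer this question for fixed $s$ and large $n$, with high probability over a matrix $B$ with i.i.d.\ spherically symmetric columns, and for every design with a null space property of order $2s(s+1)$. (a) An exact reformulation with $t<s$ constraints needs at least $\binom{n-t}{s-t+1}+t$ variables, and for $d=0$ this number is attained. Thus each constraint removed costs a factor of order $n$. (b) More generally, a linear description of the dual feasible set with $t$ auxiliary variables needs twice this number of inequalities. Fourier--Motzkin elimination with redundant rows deleted is therefore optimal at every stage, down to the last inequality. (c) A fraction $1-\delta$ of the lower bound survives a relative error $\varepsilon$ whenever $\varepsilon$ times the largest column norm of $B$ is below a constant independent of $n$.

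The main difficulty is that the auxiliary variables of a competing description need not be linear functions of the original multipliers. We show that they become affine, or nearly so, on suitable faces of bounded codimension. This attaches a sparse vector to each relevant inequality, and we then count these vectors.

\section{Related work}
The method of \cite{DS} extends the Lasso solver of Li, Sun and Toh \cite{LST}, and its conversion of the generalized Lasso comes from Gaines, Kim and Zhou \cite{GKZ}. Bates and Tibshirani \cite{BT} proved the equivalence for the sum-to-zero constraint. Our upper bound is classical in substance. It is a Dantzig--Wolfe reformulation \cite{DW} by the elementary vectors of a subspace \cite{R}, or dually Fourier--Motzkin elimination. The lower bounds are the new part.

They belong to the theory of extended formulations \cite{Y}. Bounds on extension complexity, such as those in \cite{FKPT}, place no limit on the number of auxiliary variables. Here they cannot exceed $2n$, the size of the given description. Bounds that use the dimension of the lift were obtained by Gillis and Glineur \cite{GG}, who count faces, and by Padrol \cite{P}, who counts parameters. The closest work is that of Conforti, Di Summa and Faenza \cite{CDF}. They show that polynomial-size descriptions of the convex hull of two polytopes can require linearly many auxiliary variables, and they also treat approximations.

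The best bound we know how to obtain from these methods is a facet count. Our dual feasible set has $2\binom n{s+1}$ facets, and each facet of a projection along $t$ coordinates arises from at most $t+1$ inequalities. This gives $\Omega(n^{(s+1)/(t+1)})$. For $s=30$ and $t=15$ the exponent is less than $2$, whereas the true exponent is $16$.

\section{Problem formulation and an elimination method}
Throughout, $0\le t<s<n$ and $r=s-t$. The columns of $B$ are $B_i$, and we put $\hat B_i=B_i/\|B_i\|$ and $B_{\max}=\max_i\|B_i\|$. For a subspace $W\subseteq\R^s$, let $L_W=\{x\in\R^n:Bx\in W\}$.

\subsection{Reformulations and the dual feasible set}
\begin{define}
Let (\ref{P}) be feasible and $\varepsilon\ge0$. Consider another feasible problem of the form (\ref{P}) with the same $m$ and $\lambda$, with $N$ variables and at most $t$ constraints, and with optimal value $V'(b)$. It is an \emph{$\varepsilon$-reformulation} if
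\[
V(b)\le V'(b)\le(1+\varepsilon)V(b)\qquad\text{for all }b\in\R^m.
\]
It is \emph{exact} if $\varepsilon=0$.
\end{define}
Since $\nabla V(b)=b-Ax$ at any solution $x$, an exact reformulation also reproduces the fitted values. Put $\bar A=[A;-B]$. For $y=(u,v)\in\R^{m+s}$ define
\[
w(y)=\bar A^Ty=A^Tu-B^Tv,\qquad Q=\{y:\|w(y)\|_\infty\le1\},\qquad K=\{u:(u,v)\in Q\text{ for some }v\}.
\]
\begin{define}
An \emph{$\varepsilon$-description} of $K$ of size $M$ with $t$ auxiliary variables is a system
\begin{equation}\label{sys}
f_a(u)+\langle p_a,z\rangle\ge0,\qquad a=1,\dots,M,
\end{equation}
with affine $f_a$ and $p_a,z\in\R^t$, whose projection $K'$ to $u$ satisfies $K\subseteq K'\subseteq(1+\varepsilon)K$.
\end{define}
\begin{lem}\label{dual}
An $\varepsilon$-reformulation with $N$ variables and at most $t$ constraints yields an $\varepsilon$-description of $K$ of size $2N$ with $t$ auxiliary variables.
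\end{lem}
\begin{proof}
By duality, $V(b)=\max\{\langle b,u\rangle-\frac12\|u\|^2-\langle d,v\rangle:(u,v)\in\lambda Q\}$. Let $h_K$ be the support function of $K$. Then $V(\rho b)\le\rho\lambda h_K(b)+V(0)$ for $\rho>0$, and fixing $(u,v)$ gives $\liminf_{\rho\to\infty}V(\rho b)/\rho\ge\lambda h_K(b)$. Hence $V(\rho b)/\rho\to\lambda h_K(b)$. The same holds for the reformulation and its set $K'$, so $h_K\le h_{K'}\le(1+\varepsilon)h_K$. Both sets are polyhedra, and the inclusions follow.
\end{proof}

\subsection{An elimination method}
We say that $g$ \emph{conforms} to $x$ if $g_ix_i>0$ whenever $g_i\ne0$. A nonzero vector of a subspace is \emph{elementary} if its support is minimal. Every vector of a subspace is a sum of elementary vectors that conform to it \cite{R}.

\begin{prop}\label{upper}
Let $d=0$ and let any $s$ columns of $B$ be independent. Then (\ref{P}) has an exact reformulation with $t$ constraints and $N_t:=\binom{n-t}{r+1}+t$ variables.
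\end{prop}
\begin{proof}
Choose a set $Z$ of $t$ indices and let $W=\spn\{B_i:i\in Z\}$. Up to scaling, the elementary vectors of $L_W$ are the unit vectors $e_i$, $i\in Z$, and one vector for each $(r+1)$-subset of $Z^c$. Scale them to unit $\ell_1$ norm and collect them in $G\in\R^{n\times N_t}$. Conformal decomposition gives $\|x\|_1=\min\{\|x'\|_1:Gx'=x\}$ for $x\in L_W\supseteq\ker B$. Take the design $AG$ and the constraints $BGx'=0$, which have rank $t$.
\end{proof}

\section{Lower bounds}
We now state the main results. All proofs for this section are in the appendix. Put $k=2s(s+1)$.

\subsection{Exact reformulations}
\begin{asup}\label{nsp}
$\|x_S\|_1\le\frac12\|x_{S^c}\|_1$ for all $x\in\ker\bar A$ and all $S$ with $|S|\le k$.
\end{asup}
This is the stable null space property. It holds for $\bar A$ whenever it holds for $A$, and in particular when $A$ has full column rank.

\begin{asup}\label{reg}
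(a) For every $j<s$ and every $j$-dimensional subspace $W\subset\R^s$, the supports of the vectors of $L_W$ with at most $s-j$ nonzero entries together cover at most $j(s-j)^2$ indices.

(b) If $\mathcal C$ is an intersection of at most $s+1$ open or closed half-spaces, and $P(\mathcal C)$ is its uniform probability on the unit sphere, then
\[
\tfrac12nP(\mathcal C)-C_0\log n\le|\{i:\hat B_i\in\mathcal C\}|\le2nP(\mathcal C)+C_0\log n.
\]
\end{asup}
For $j=0$, part (a) says that any $s$ columns of $B$ are independent.

\begin{prop}\label{random}
Fix $s$. There are constants $C_0$ and $C_s$, depending only on $s$, such that the following hold with probability tending to one as $n\to\infty$. If $A$ has i.i.d.\ standard Gaussian entries and $m\ge C_s\log n$, then Assumption \ref{nsp} holds. If the columns of $B$ are i.i.d.\ from a spherically symmetric law on $\R^s\setminus\{0\}$, then Assumption \ref{reg} holds.
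\end{prop}

\begin{thr}\label{exact}
Suppose that Assumptions \ref{nsp} and \ref{reg} hold and that $n\ge n_0(s,C_0)$. For every $t<s$, the least size of a $0$-description of $K$ with $t$ auxiliary variables is
\[
2N_t=2\binom{n-t}{s-t+1}+2t.
\]
Hence an exact reformulation of (\ref{P}) with at most $t$ constraints has at least $N_t$ variables, and for $d=0$ the minimum is $N_t$. For $t=0$ these conclusions need only Assumption \ref{nsp} and the independence of any $s$ columns of $B$.
\end{thr}

\subsection{Approximate reformulations}
Numerical methods solve (\ref{P}) only to finite accuracy, so one may hope that an approximate reformulation is much smaller. At high accuracy it is not.

\begin{thr}\label{approx}
Fix $s$, $\delta\in(0,1)$ and a spherically symmetric law on $\R^s\setminus\{0\}$, and draw the columns of $B$ independently from it. There is $\varepsilon_0>0$, independent of $n$, such that the following holds with probability tending to one as $n\to\infty$. For every $A$ satisfying Assumption \ref{nsp}, every $t<s$ and every $\varepsilon\le\varepsilon_0/B_{\max}$, an $\varepsilon$-description of $K$ with $t$ auxiliary variables has size at least
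\[
2(1-\delta)\binom n{s-t+1}.
\]
Hence an $\varepsilon$-reformulation with at most $t$ constraints has at least $(1-\delta)\binom n{s-t+1}$ variables.
\end{thr}

\begin{rmk}
For a bounded law, Theorem \ref{approx} allows a constant error. For Gaussian $B$ it allows an error of order $1/\sqrt{\log n}$. Both theorems bound the size of a reformulation with the same observations. They do not bound the running time of a method that handles the columns implicitly, and they do not cover penalty methods that turn constraints into extra observations.
\end{rmk}

\section{Examples}
We apply Theorem \ref{exact} to the three types of constraints tested in \cite{DS}.

\subparagraph{Sum to zero constraints}
Let $B=e^T$ and $d=0$. Under Assumption \ref{nsp}, no ordinary Lasso with fewer than $\binom n2$ variables is an exact reformulation, so the model of \cite{BT} is minimal. This case, with $t=0$, is only a facet count.

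\subparagraph{Random constraints}
Let $A$ and $B$ be Gaussian, with $s$ fixed, $m\ge C_s\log n$ and $d=0$. With probability tending to one, removing a single constraint takes exactly $\binom{n-s+1}2+s-1$ variables. Removing all of them, so that nondegeneracy is no longer an issue, takes $\binom n{s+1}$.

\subparagraph{Generalized Lasso}
Let $D=[I_n;D_2]$ with $D_2\in\R^{s\times n}$ Gaussian, and let the design $X$ have full column rank. In the variables $Dx$, the problem is (\ref{P}) with $A=[X,0]$, $B=[D_2,-I_s]$ and $d=0$. Here $\ker\bar A=\{0\}$. Assumption \ref{reg}(b) is unaffected by $s$ extra columns, up to a change of $C_0$. Part (a) holds for almost every matrix (Appendix \ref{app1}) and is invariant under $B\mapsto\Gamma B$ for invertible $\Gamma$. For an independent Gaussian $\Gamma$ the matrix $\Gamma B$ has a density, so (a) holds almost surely. Thus, for fixed $s$ and with probability tending to one, the minimum number of variables with $t<s$ constraints is $\binom{n+s-t}{s-t+1}+t$. In this setting the conversion used in \cite{DS} has the fewest constraints among all exact conversions with $o(n^2)$ variables.

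\section{Conclusion}
For a fixed number of random homogeneous constraints and a design with the null space property, we found the exact number of variables needed to lower the order of the Newton systems from $m+s$ to $m+t$ by reformulation. The leading term persists under small errors. We have not optimized the thresholds $n_0$ and $\varepsilon_0$. It remains open how fast $s$ may grow with $n$ before the exact formula fails, and how the size behaves for large errors.

\appendix
\section{Proofs}
Unless stated otherwise, implied constants depend only on $s$ and $C_0$. A vector indexed by a subset of $[n]$ is identified with its extension by zero.

\subsection{Proofs for random matrices}\label{app1}
\begin{proof}[Proof of Proposition \ref{random}]
If $m\ge C_s\log n$, the restricted isometry constant of $A/\sqrt m$ of order $2k$ is at most $1/3$ with probability tending to one \cite[Theorem 9.2]{FR}. This implies the null space property of order $k$ with constant $1/2$ \cite[Theorem 6.13 and its proof]{FR}.

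Assumption \ref{reg} depends only on the directions of the columns, so we may take $B$ Gaussian. Suppose that (a) fails for some $j$ and $W$. We can then greedily select $q=j(s-j)+1$ of the supports in question, each containing an index that lies in no earlier one. The column with this new index is a vector of $W$ plus a combination of at most $s-j-1$ other columns, none of which is the new column of a later support. Hence $B$ is a polynomial function of $j(s-j)$ chart coordinates of $W$, the other $n-q$ columns, and at most $q(s-1)$ coefficients. These are at most $ns-1$ parameters. There are finitely many choices of chart and supports, so (a) fails only on a null set.

The sets in (b) form a class of finite VC dimension. The relative deviation inequalities \cite[Theorem 5.1]{BBL} give the following with probability $1-O(1/n)$. Every set of the class, with probability $P$ and empirical frequency $P_n$, satisfies $P-P_n\le2\sqrt{P\Lambda}$ and $P_n-P\le2\sqrt{P_n\Lambda}$, where $\Lambda=O((\log n)/n)$. Now use $2\sqrt{\alpha\Lambda}\le\alpha/2+2\Lambda$.
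\end{proof}

Put $\vartheta=(\log n)^2/n$. A central slab of half-width $D$ has spherical measure $O(D)$. So Assumption \ref{reg}(b) implies that, for every proper subspace $H\subset\R^s$ and every $D\ge\vartheta$,
\begin{equation}\label{slab}
|\{i:\dist(\hat B_i,H)\le D\}|=O(nD).
\end{equation}

\subsection{From inequalities to sparse vectors}
In this subsection we assume only Assumption \ref{nsp} and the independence of any $s$ columns of $B$. Fix an $\varepsilon$-description (\ref{sys}).

For $\tau\in\{0,\pm1\}^n$, let $Q_\tau$ be the set of $y\in Q$ such that $w(y)$ agrees with $\tau$ on the support of $\tau$. If this support has at most $k$ elements, then $Q_\tau\ne\emptyset$. Indeed, LP duality and Assumption \ref{nsp} give
\[
\max_{y\in Q}\langle\tau,w(y)\rangle=\min\{\|x\|_1:\bar Ax=\bar A\tau\}=\|\tau\|_1 .
\]

A \emph{circuit} is an elementary vector $c$ of $\ker B$ with $\|c\|_1=1$. Circuits have $s+1$ nonzero entries, and each $(s+1)$-set supports exactly two of them. We have $\langle Ac,u\rangle=\langle c,w(y)\rangle$, which is at most $1$ on $Q$. So $\langle Ac,u\rangle\le1+\varepsilon$ on $K'$. By LP duality we can fix weights $\mu(c)\in\R^M_+$ with
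\begin{equation}\label{cert}
\sum_a\mu_a(c)p_a=0,\qquad\sum_a\mu_a(c)f_a(u)=\gamma_c-\langle c,w(y)\rangle\ \text{ for all }y,\qquad\gamma_c\le1+\varepsilon.
\end{equation}
We say that $c$ \emph{uses} $a$ if $\mu_a(c)>0$. Sums weighted by $\mu(c)$ run over these indices.

\begin{define}
A \emph{frame} $\Phi$ of length $q\ge0$ consists of circuits $c^1,\dots,c^q$ with disjoint supports and weights $0\le\nu^j\le\mu(c^j)$ such that the vectors $p^j=\sum_a\nu^j_ap_a$ are independent. Its support is the union of the supports of the $c^j$, and its span is the span of the $p^j$. For $p$ in the span, $\ell(p)\in\R^q$ denotes its coordinates in this basis.

The frame \emph{covers} a circuit $c$ if their supports are disjoint, the span contains $p_a$ for all $a$ used by $c$, and either $\varepsilon=0$ or $\sum_a\mu_a(c)\|\ell(p_a)\|_1\le2^{t+1}$.
\end{define}
A frame has length at most $t$. So two frames and two circuits together occupy at most $k$ indices. The next lemma is the key step.

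\begin{lem}\label{key}
To every frame $\Phi$ one can attach vectors $g_a=g_a^\Phi\in\R^n$, $a\in[M]$, with the following property. Let $\Phi'$ be a frame whose support is disjoint from that of $\Phi$. Then there is a subspace $W\subseteq\R^s$, of dimension at most the length of $\Phi$, such that every circuit $c$ covered by both frames satisfies, with $\mu=\mu(c)$,
\begin{equation}\label{three}
\Big\|\sum_a\mu_ag_a-c\Big\|_1=O(\varepsilon),\qquad\sum_a\mu_a\|g_a\|_1\le1+O(\varepsilon),\qquad\sum_a\mu_a\dist(Bg_a,W)=O(\varepsilon B_{\max}).
\end{equation}
If $\varepsilon=0$, then moreover $g_a^\Phi=g_a^{\Phi'}$ for every $a$ used by $c$.
\end{lem}
\begin{proof}
\emph{Step 1: definition of $g_a$.} Let $I$ be the support of $\Phi$, and put $\tau=\sum_j\sgn c^j$ and $f^j=\sum_a\nu_a^jf_a$. If $p_a$ is outside the span, set $g_a=0$. Otherwise let
\[
\tilde f_a=f_a-\sum_j\ell_j(p_a)f^j.
\]
Take $y=(u,v)\in Q_\tau$. Since $K\subseteq K'$, there is $z$ satisfying (\ref{sys}) at $u$. Denote the slacks by $S_a\ge0$. By (\ref{cert}), $f^j(u)+\langle p^j,z\rangle=\sum_a\nu_a^jS_a\in[0,\varepsilon]$. Hence
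\begin{equation}\label{slack}
|\tilde f_a(u)-S_a|\le\varepsilon\|\ell(p_a)\|_1.
\end{equation}
In particular $\alpha_a:=\min_{Q_\tau}\tilde f_a\ge-\varepsilon\|\ell(p_a)\|_1$. An optimal dual solution of this LP gives $g_a$ supported in $I^c$ and $h_a$ supported in $I$ such that, for all $y\in\R^{m+s}$,
\begin{equation}\label{rep}
\tilde f_a(u)=\alpha_a+\|g_a\|_1-\langle g_a,w(y)\rangle+\langle h_a,\tau-w(y)\rangle.
\end{equation}
We fix one such choice. The left side does not depend on $v$, so $Bg_a=-Bh_a$.

\emph{Step 2: the first two bounds.} Let $c$ be covered by $\Phi$ and have support $T$. Put $g=\sum_a\mu_ag_a$, $h=\sum_a\mu_ah_a$ and $x=g+h-c$. Since $\sum_a\mu_ap_a=0$, we have $\sum_a\mu_a\tilde f_a=\sum_a\mu_af_a$. Comparing linear and constant terms in (\ref{cert}) and (\ref{rep}) gives $\bar Ax=0$ and
\begin{equation}\label{const}
\sum_a\mu_a\|g_a\|_1+\langle h,\tau\rangle=\gamma_c-\sum_a\mu_a\alpha_a\le1+O(\varepsilon).
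\end{equation}
Let $S=T\cup I$. The left side is at least $\|g\|_1-\|h\|_1\ge1-\|x_S\|_1+\|x_{S^c}\|_1$. Assumption \ref{nsp} now gives $\|g-c\|_1+\|h\|_1=\|x\|_1=O(\varepsilon)$. Together with (\ref{const}), this proves the first two bounds in (\ref{three}). They imply
\begin{equation}\label{tail}
\sum_a\mu_a\|(g_a)_{T^c}\|_1\le\sum_a\mu_a\|g_a\|_1-\|g_T\|_1=O(\varepsilon).
\end{equation}

\emph{Step 3: comparison of the frames.} Primes denote the objects attached to $\Phi'$. For $p_a$ in both spans, put $D_a=\tilde f_a-\tilde f'_a$. The term $f_a$ cancels, so the affine function $D_a$ depends linearly on $p_a$. By (\ref{rep}), viewing it as a function of $y$,
\[
D_a(0)-D_a(y)=\langle\xi_a,w(y)\rangle,\qquad\xi_a:=g_a+h_a-g'_a-h'_a.
\]
By (\ref{slack}), $|D_a|\le\varepsilon_a:=\varepsilon(\|\ell(p_a)\|_1+\|\ell'(p_a)\|_1)$ on $Q_{\tau+\tau'}$. Let $c$ be covered by both frames, and put $Y=(I\cup I'\cup T)^c$. Evaluate $D_a$ at a point of each of the two nonempty sets $Q_{\tau+\tau'\pm\sgn(\xi_a)_T}$ and subtract. This gives $\|(\xi_a)_T\|_1\le\varepsilon_a+\|(\xi_a)_Y\|_1$. Using (\ref{tail}) for both frames, we obtain
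\begin{equation}\label{diff}
\sum_a\mu_a\|(\xi_a)_{(I\cup I')^c}\|_1=O(\varepsilon).
\end{equation}
If $\varepsilon=0$, then (\ref{tail}) and (\ref{diff}) show that $g_a=g'_a$ for all $a$ used by $c$.

\emph{Step 4: the subspace.} For $i\in I$, choose $y^i\in Q$ such that $w(y^i)$ agrees with $e_i$ on $I\cup I'$. Such a point is obtained by averaging two points with prescribed signs on $I\cup I'$. Define $\hat h_a\in\R^I$ by $(\hat h_a)_i=D_a(0)-D_a(y^i)$. This vector depends linearly on $p_a$. So the vectors $B\hat h_a$ span a subspace $W$ of dimension at most the length of $\Phi$, and $W$ does not depend on $c$. For $i\in I$ we have $(\xi_a)_i=(h_a)_i-(g'_a)_i$, and therefore
\[
|(\hat h_a)_i-(h_a)_i|\le|(g'_a)_i|+\|(\xi_a)_{(I\cup I')^c}\|_1.
\]
Since $i\notin T$, (\ref{tail}) for $\Phi'$ and (\ref{diff}) give $\sum_a\mu_a\|\hat h_a-h_a\|_1=O(\varepsilon)$. As $Bg_a=-Bh_a$, the third bound follows.
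\end{proof}

The exact formula leaves no room to discard the support of a frame. The next proposition avoids this loss, unless the dimension of $W$ drops.

\begin{prop}\label{lin0}
Let $\varepsilon=0$. There are $J\subseteq[n]$, a subspace $W\subset\R^s$ and a set $F\subset L_W$ with $|F|\le M$ such that:
\begin{enumerate}
\item[(i)] every member of $F$ has unit $\ell_1$ norm and at most $s+1$ nonzero entries;
\item[(ii)] every $x\in\ker B$ supported in $J$ is a nonnegative combination of members of $F$ that conform to $x$;
\item[(iii)] either $J=[n]$ and $\dim W=t$, or $|J|\ge n-2kt$ and $\dim W=t-1$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $E(J)$ be the span of the $p_a$ with $a$ used by some circuit supported in $J$. Start with $J=[n]$. As long as deleting at most $2k$ indices can decrease $E(J)$, do so. Let $q=\dim E(J)$ at the end. Either $J=[n]$, or $|J|\ge n-2kt$ and $q\le t-1$.

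Call a frame \emph{full} if it is supported in $J$ and has span $E(J)$. It covers every circuit in $J$ that avoids its support. Any set $Y$ of at most $k$ indices is avoided by some full frame. To build one, note that $Y$ and the circuits chosen so far occupy at most $2k$ indices. So, while the current span is smaller than $E(J)$, some circuit in $J$ avoids these indices and uses an $a$ with $p_a$ outside the span. Add this circuit, with its weight $\nu$ concentrated on $a$.

Let $a$ be used by a circuit $c$ in $J$. Put $g_a=g_a^\Phi$, where $\Phi$ is a full frame avoiding $c$. This does not depend on the pair $(c,\Phi)$. Given another pair $(c',\Phi')$, take a full frame $\Phi''$ avoiding all four supports. Lemma \ref{key} then gives $g_a^\Phi=g_a^{\Phi''}=g_a^{\Phi'}$.

Any $q+1$ circuits in $J$ are covered by two full frames with disjoint supports. By (\ref{three}), any $q+1$ of the vectors $Bg_a$ lie in a subspace of dimension at most $q$, and hence so do all of them. Enlarge this subspace to get $W$ as in (iii). Again by (\ref{three}), every circuit $c$ in $J$ satisfies $c=\sum_a\mu_ag_a$ and $\sum_a\mu_a\|g_a\|_1\le\|c\|_1$. So each $g_a$ in this sum conforms to $c$. Let $F$ consist of the nonzero $g_a$, normalized. Then (i) holds, and (ii) follows by conformal decomposition into circuits.
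\end{proof}

\begin{prop}\label{lineps}
Let $\varepsilon\ge0$. There are $J\subseteq[n]$ with $|J|\ge n-k$, a $t$-dimensional subspace $W$ and vectors $g_1,\dots,g_M$ with the following property. For every $x\in\ker B$ supported in $J$ there is $\mu\ge0$ such that, for all $S\subseteq[n]$,
\begin{gather*}
\Big\|\sum_a\mu_ag_a-x\Big\|_1=O(\varepsilon)\|x\|_1,\qquad
\sum_a\mu_a\|(g_a)_S\|_1\le\|x_S\|_1+O(\varepsilon)\|x\|_1,\\
\sum_a\mu_a\dist(Bg_a,W)=O(\varepsilon B_{\max})\|x\|_1.
\end{gather*}
\end{prop}
\begin{proof}
For a circuit $c$, let $\mathcal P(c)=\{\sum_a\nu_ap_a:0\le\nu\le\mu(c)\}$. Build a frame by pivoting. At step $j$, among the circuits avoiding the earlier ones, choose $c^j$ and $p^j\in\mathcal P(c^j)$ to maximize the distance $\varrho_j$ from $p^j$ to $\spn\{p^1,\dots,p^{j-1}\}$. Stop, after $q\le t$ steps, when no positive distance is available.

Let $c$ avoid this frame and let $p\in\mathcal P(c)$. Then $p$ lies in the span of the frame. The vectors $p$ and $p^i$, $i>j$, were candidates at step $j$. So their components along the $j$-th Gram--Schmidt direction are at most $\varrho_j$ in absolute value. It follows that $|\ell_j(p)|\le1+\sum_{i>j}|\ell_i(p)|$, and hence $|\ell_j(p)|\le2^{q-j}$. Grouping the indices $a$ by the sign of $\ell_j(p_a)$ gives $\sum_a\mu_a(c)|\ell_j(p_a)|\le2^{q-j+1}$. Summing over $j$ shows that the frame covers $c$.

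Build a second frame in the same way on the remaining indices, and let $J$ be the complement of both supports. By Lemma \ref{key}, (\ref{three}) holds for all circuits in $J$, and we may enlarge $W$ to dimension $t$. Write $x$ as a nonnegative combination of conforming circuits. The coefficients sum to $\|x\|_1$. Combining the weights $\mu(c)$ accordingly gives the first and third bounds, and the second for $S=[n]$. For general $S$, subtract $\sum_a\mu_a\|(g_a)_{S^c}\|_1\ge\|x_{S^c}\|_1-O(\varepsilon)\|x\|_1$.
\end{proof}

\subsection{Proofs for exact reformulations}
In the next two lemmas, Assumption \ref{reg} holds, $n$ is large, $t\ge1$, and $F$ and $W$ are as in Proposition \ref{lin0} with $J=[n]$ and $\dim W=t$. Let $\pi$ be the orthogonal projection onto $W^\perp\cong\R^r$. Put $Z=\{i:B_i\in W\}$, so that $|Z|\le t$.

For an $(r+1)$-set $U$, let $\Delta(U)$ be the largest absolute determinant of $r$ of the vectors $\pi\hat B_i$, $i\in U$. Call $U$ \emph{good} if all these determinants are nonzero and $\Delta(U)\ge\vartheta$. A good set avoids $Z$. The vectors of $L_W$ supported in it form a line, and the nonzero ones have support exactly $U$. We call the two with unit $\ell_1$ norm \emph{good vectors}.

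\begin{lem}\label{count}
There are at least $\binom{n-|Z|}{r+1}-o(n^r)$ good sets, uniformly in $W$.
\end{lem}
\begin{proof}
If $U\subseteq Z^c$ has a vanishing determinant, it contains the support of a vector of $L_W$ with between $2$ and $r$ nonzero entries. It then contains two of the $O(1)$ indices in Assumption \ref{reg}(a). There are $O(n^{r-1})$ such sets.

Now let $\Delta(U)<\vartheta$. Order $U$ as $i_1,\dots,i_{r+1}$ so that, for $j\le r$, the vector $\hat B_{i_j}$ is farthest among the remaining ones from the proper subspace $H_j=W+\spn\{B_{i_1},\dots,B_{i_{j-1}}\}$. The distances satisfy $1\ge\varrho_1\ge\dots\ge\varrho_r$ and $\prod_j\varrho_j<\vartheta$. Also $\dist(\hat B_{i_{r+1}},H_r)\le\varrho_r<\vartheta^{1/r}$.

By (\ref{slab}), there are $O(n^{r-1}(n\vartheta)^2)$ sequences with $\varrho_r\le\vartheta$. For the others, round each $\varrho_j$ up to a power of two $D_j$. There are $O(\log^rn)$ possible roundings. By (\ref{slab}), each accounts for $O(nD_r\prod_jnD_j)=O(n^{r+1}\vartheta^{1+1/r})$ sequences. Since $\vartheta=(\log n)^2/n$, the total is $o(n^r)$.
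\end{proof}

\begin{lem}\label{force}
Let $\beta$ be a good vector with support $U$, and let $Y\subseteq U^c$ satisfy $|Y|\le s2^{s+2}$. Then some $g\in F$ vanishes on $Y$ and has $\sgn g_U=\sgn\beta_U$.
\end{lem}
\begin{proof}
After changing the signs of coordinates in $U$, assume that $\beta_U>0$. For $\xi\in\R^s$, the vectors $\varphi\in\R^U$ with $\xi+B\varphi\in W$ form a line parallel to $\beta$. Exactly one of them, $\varphi(\xi)$, is nonnegative and has a zero entry in $U$. Put $\omega(\xi)=\xi+B\varphi(\xi)\in W$.

We claim that the vectors $\omega(B_i)$, $i\notin U\cup Y$, generate $W$ as a cone. Otherwise some unit vector $\psi\in W$ has $\langle\psi,\omega(B_i)\rangle\ge0$ for all these $i$. Let $U_0\subset U$ be an $r$-set attaining $\Delta(U)$, put $H=W\cap\psi^\perp$, and consider
\[
\mathcal C=\Big\{h-\alpha\psi-\sum_{i\in U_0}\alpha_iB_i:\ h\in H,\ \alpha>0,\ \alpha_i>0\Big\}.
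\]
For such a point $\xi$, the vector $\varphi(\xi)$ consists of the $\alpha_i$ and one zero. So $\omega(\xi)=h-\alpha\psi$ and $\langle\psi,\omega(\xi)\rangle<0$. Thus $\mathcal C$ contains no column outside $U\cup Y$.

On the other hand, $\mathcal C$ is an intersection of $r+1$ open half-spaces. It is the sum of $H$ and a simplicial cone in $H^\perp\cong\R^{r+1}$, whose generators can be taken with norm at most one and absolute determinant $\Delta(U)$. Comparing the simplex they span with the unit ball gives $P(\mathcal C)\ge\vartheta/(2^{r+1}(r+1)!)$. By Assumption \ref{reg}(b), $\mathcal C$ contains $\Omega(\log^2n)$ columns. This contradiction proves the claim.

Write $-B\beta=\sum_{i\notin U\cup Y}x_i\,\omega(B_i)$ with $x_i\ge0$. The vector
\[
x=\beta+\sum_{i\notin U\cup Y}x_i\big(e_i+\varphi(B_i)\big)
\]
is nonnegative, vanishes on $Y$ and lies in $\ker B$. Every $g\in L_W$ has a unique expression $g=\gamma(g)\beta+\sum_{i\notin U}g_i(e_i+\varphi(B_i))$. The function $\gamma$ is linear and $\gamma(x)=1$. By Proposition \ref{lin0}(ii), some $g\in F$ conforms to $x$ and has $\gamma(g)>0$. Then $g_Y=0$ and $g_U\ge\gamma(g)\beta_U>0$.
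\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By Lemma \ref{dual} and Proposition \ref{upper}, it suffices to show that the set $F$ in Proposition \ref{lin0} has at least $2N_t$ members.

Suppose first that $\dim W=t-1$. Delete from $J$ the $O(1)$ indices given by Assumption \ref{reg}(a) for $W$. By (ii), each remaining $(s+1)$-set contains the support of a member of $F$. This support has at least $r+2$ elements, so it lies in $O(n^{t-1})$ such sets. Thus $|F|=\Omega(n^{r+2})$, which exceeds $2N_t$ for large $n$.

From now on, $J=[n]$ and $\dim W=t$, and $Z=\{i:B_i\in W\}$. If $|Z|=t$, then the columns in $Z$ span $W$. Since any $s$ columns are independent, in that case
\begin{equation}\label{gap}
\text{every $g\in L_W$ has either no nonzero entry or at least $r+1$ nonzero entries in $Z^c$.}
\end{equation}

\emph{Case 1: $|Z|=t$ and $\pm e_i\in F$ for all $i\in Z$.} This case always applies when $t=0$. Let $U\subseteq Z^c$ have $r+1$ elements, and let $c$ be either circuit on $U\cup Z$. Some member of $F$ conforms to $c$ and is nonzero on $U$. By (\ref{gap}), it has the same sign vector as $c$ on $Z^c$. This gives $2\binom{n-t}{r+1}$ distinct members besides the $2t$ vectors $\pm e_i$, as required.

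In the other cases $t\ge1$. Let $n_{\rm good}$ be the number of good vectors, and let $F^*$ consist of the members of $F$ that are not good vectors. Suppose that a good vector $\beta$ with support $U$ is missing from $F$. Then each member supplied by Lemma \ref{force} has between $1$ and $s$ nonzero entries outside $U$, and so lies in $F^*$. Adding these indices to $Y$ and repeating, we obtain $2^{s+2}$ distinct members of $F^*$. A given member arises in this way from at most $2^{s+1}$ good vectors, one for each subset of its support. Hence at most $|F^*|/2$ good vectors are missing. By Lemma \ref{count},
\begin{equation}\label{charge}
|F|\ge n_{\rm good}+\tfrac12|F^*|\ge2\binom{n-|Z|}{r+1}-o(n^r)+\tfrac12|F^*|.
\end{equation}

\emph{Case 2: $|Z|<t$.} Here $\binom{n-|Z|}{r+1}\ge\binom{n-t}{r+1}+\binom{n-t}r$, and (\ref{charge}) gives $|F|>2N_t$ for large $n$.

\emph{Case 3: $|Z|=t$ and $\sigma e_i\notin F$ for some $i\in Z$ and $\sigma\in\{\pm1\}$.} For each $s$-set $X\subseteq Z^c$, take the circuit on $X\cup\{i\}$ with sign $\sigma$ at $i$. Some conforming member $g$ has $\sigma g_i>0$, and so $g\in F^*$. Since $g\ne\sigma e_i$, it has at least $r+1$ nonzero entries in $X$ by (\ref{gap}). It therefore serves $O(n^{t-1})$ sets $X$. Thus $|F^*|=\Omega(n^{r+1})$, and (\ref{charge}) again gives $|F|>2N_t$ for large $n$.
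\end{proof}

\subsection{Proofs for approximate reformulations}
\begin{proof}[Proof of Theorem \ref{approx}]
\emph{Step 1: choice of constants.} Call a column \emph{moderate} if $1/R\le\|B_i\|\le R$. Given a $t$-dimensional subspace $W$, let $\pi$ be the orthogonal projection onto $W^\perp$. Call an $(r+1)$-set $U$ \emph{regular} if its columns are moderate and any $r$ of the vectors $\pi\hat B_i$, $i\in U$, have absolute determinant at least $\kappa_0$. If such a determinant is smaller, then one of its Gram--Schmidt distances is below $\kappa_0^{1/r}$. By (\ref{slab}), this affects a fraction $O(\kappa_0^{1/r})$ of all sets.

By Proposition \ref{random} and the law of large numbers, we can therefore fix $R$ and $\kappa_0$ so that the following holds with probability tending to one. Any $s$ columns are independent, and for every $t$ and $W$ at least $(1-\delta/2)\binom n{r+1}$ sets are regular.

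A regular set $U$ supports exactly two vectors $\pm\beta\in L_W$ of unit $\ell_1$ norm. By Cramer's rule there is $\kappa=\kappa(s,R,\kappa_0)>0$ such that
\begin{equation}\label{cond}
\min_{i\in U}|\beta_i|\ge\kappa,\qquad\min_{\gamma\in\R}\|g-\gamma\beta\|_1\le\kappa^{-1}\|\pi Bg\|\quad\text{for all }g\in\R^U.
\end{equation}
From now on, implied constants may also depend on $R$ and $\kappa$. They do not depend on a small constant $\eta\in(0,1/2]$, which is fixed in Step 3. Set $\varepsilon_0=\eta$. Then $\varepsilon B_{\max}\le\eta$, and $\varepsilon\le R\eta$ because $B_{\max}\ge1/R$.

Cover the sphere by finitely many caps of positive measure and diameter at most $\eta$. The direction of a column is independent of its norm. So, with probability tending to one, each cap contains the directions of more than $k$ moderate columns. These events concern $B$ alone, and we assume that they hold.

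Take an $\varepsilon$-description, and let $J$, $W$ and $g_a$ be given by Proposition \ref{lineps}. Form $Z\subseteq J$ by choosing one moderate column from each cap. The size of $Z$ is bounded independently of $n$. So for large $n$, at least $(1-\delta)\binom n{r+1}$ regular sets lie in $J\setminus Z$. Moreover, every $\xi\in\R^s$ equals $Bx'$ for some $x'\in\R^Z$ with $\|x'\|_1\le2R\|\xi\|$. To see this, subtract $\|\xi\|\hat B_i$ for a suitable $i\in Z$, which shrinks the norm by a factor of at most $\eta$, and repeat.

\emph{Step 2: a test vector.} Let $U\subseteq J\setminus Z$ be regular, and let $\beta$ be either of its two vectors. If $B\beta\ne0$, choose $j\in Z$ with $\hat B_j$ within $\eta$ of $-B\beta/\|B\beta\|$, and put $\rho=\|B\beta\|/\|B_j\|\le R^2$. Since $B\beta\in W$, both $\|\pi B_j\|$ and $\|B\beta+\rho B_j\|$ are at most $R\eta$. Hence there is
\[
x=\beta+\rho e_j+x'\in\ker B,\qquad x'\in\R^Z,\qquad\|x'\|_1=O(\eta).
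\]
If $B\beta=0$, take $x=\beta$ and omit the terms involving $j$ below.

Let $\mu$ be given by Proposition \ref{lineps} for $x$. The mass $\sum_a\mu_a\|(g_a)_S\|_1$ is $O(\varepsilon)$ for $S=(U\cup Z)^c$, is $O(\eta)$ for $S=Z\setminus\{j\}$, and is $O(1)$ for $S=\{j\}$. On these three sets, $\|\pi B_i\|$ is at most $B_{\max}$, $R$ and $R\eta$, respectively. Also $\sum_a\mu_a\|\pi Bg_a\|=O(\eta)$. Therefore
\[
\sum_a\mu_a\|\pi B(g_a)_U\|=O(\eta).
\]

\emph{Step 3: counting.} Let $g_a^*=(g_a)_{Z^c}$. By (\ref{cond}) and Step 2, there are numbers $\gamma_a$ with $\sum_a\mu_a\|g_a^*-\gamma_a\beta\|_1=O(\eta)$. Since $x_{Z^c}=\beta$, we also have $\|\sum_a\mu_ag_a^*-\beta\|_1=O(\eta)$. Hence $\sum_a\mu_a\gamma_a=1+O(\eta)$. For small $\eta$, it follows by averaging that some $a$ has
\[
\gamma_a>0,\qquad\|g_a^*/\gamma_a-\beta\|_1=O(\eta).
\]
Fix $\eta$ so small that this error is less than $\kappa/2$. By (\ref{cond}), the $r+1$ entries of $g_a^*$ that are largest in absolute value are then exactly those in $U$, and they have the signs of $\beta$. So $a$ determines $\beta$. There are at least $2(1-\delta)\binom n{r+1}$ choices of $\beta$, which proves the bound on $M$. The statement about reformulations follows from Lemma \ref{dual}.
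\end{proof}

\end{document}
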